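# Local Stability of Beacon-referenced Cyclic Pursuit with Any Number of Unequally Spaced Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the circling equilibria of beacon-referenced cyclic constant bearing (CB) pursuit, for agents with a common speed, gain and beacon angle but individual CB angles. For every number of agents, we give explicit conditions for local exponential stability that hold for all spacings, provided the equilibrium lies on the principal solution branch and the pursuit cycle winds once around the beacon. Requiring such stability for all numbers of agents at once leads to an exact inequality between two angles, together with a damping threshold that we determine to within a factor of 1.013. When neighbors are sufficiently close, we decide stability on every branch and for every winding number, apart from one degenerate case.

## 1 Introduction

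Cyclic pursuit produces circular formations from very little sensing [1, 2]. Galloway and Dey [3] added a beacon term to the CB pursuit law of [4], so that the center, radius and spacing of the formation can be prescribed. They described the equilibria for $n$ agents and settled stability for $n=2$. In the notation of Section 3, their two-agent criterion is $\sin\alpha_0>0$ and $\sin\alpha^+>0$. Here $\alpha_0$ is the beacon angle, and $\pi/2-\alpha^+$ is the equilibrium offset between an agent's bearing to its neighbor and its CB angle.

The same authors later considered $n$ agents with identical CB angles, and hence equal spacing [5, 6]. The Jacobian is then block circulant, and [6, Theorem 7] gives three Routh-type inequalities for each Fourier mode, stated as necessary conditions for stability. That decomposition is unavailable for unequal spacing. Yao, Yao and Hu [7, 8] have classified the stability of unequally spaced circular formations for a different pursuit law at one particular gain. Their law has no beacon, and its equilibria form a continuum, so it does not select a spacing.

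The present work removes the assumption of identical CB angles. Call an equilibrium *principal* if all agents have the same bearing offset, and *ordered* if in addition the pursuit cycle winds once around the beacon. All stability statements below are local.

- Theorem 4.5 gives, for each $n$, conditions under which every ordered equilibrium is exponentially stable, whatever its spacing. For $n=2$ they reduce to the criterion of [3].
- Theorem 5.2 shows that, if $\sin\alpha^+\neq0$ and all gaps are small enough, an equilibrium is exponentially stable exactly when it is principal and $\sin\alpha_0\ge\sin\alpha^+>0$.
- Theorem 6.3 shows that all ordered equilibria of all sizes are exponentially stable if $\sin\alpha_0\ge\sin\alpha^+>0$ and a damping coefficient $A$ is below an explicit threshold $g_*$. The angle condition is necessary for this, and so is $A<1.013\,g_*$. If $|\alpha_0|,|\alpha^+|\le\arctan2$, the exact criterion is $0<\alpha^+\le\alpha_0$.

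In place of Fourier analysis, we view an eigenvector as a closed polygon in the complex plane. Its eigenvalue then solves a cubic whose coefficients involve the area and side lengths of that polygon. A weighted isoperimetric inequality confines these coefficients to a region that does not depend on the spacing.

## 2 Modeling the interaction

We identify the plane with $\mathbb C$, write $j=\sqrt{-1}$, and place the beacon at the origin. There are $n\ge2$ agents, indexed modulo $n$. Agent $i$ has position $z_i$, heading $\phi_i$ and steering control $u_i$:
$$
\dot z_i=e^{j\phi_i},\qquad \dot\phi_i=u_i .
$$
On the set where $z_i\ne0$ and $z_{i+1}\ne z_i$ for all $i$, write
$$
z_i=\rho_{ib}e^{j\vartheta_i},\qquad \beta_i=\arg(z_{i+1}-z_i),\qquad \kappa_i=\beta_i-\phi_i,\qquad \kappa_{ib}=\vartheta_i+\pi-\phi_i .
$$
Thus $\kappa_i$ and $\kappa_{ib}$ are the bearings to the neighbor and to the beacon, and
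$$
\dot\rho_{ib}=-\cos\kappa_{ib},\qquad \dot\vartheta_i=\frac{\sin\kappa_{ib}}{\rho_{ib}} .\tag{1}
$$

Under assumptions (A1)–(A3) of [3], namely unit speeds, a common gain $\mu>0$ and a common beacon angle $\alpha_0$, the pursuit law is
$$
u_i=\lambda\mu\sin(\kappa_{ib}-\alpha_0)+\varepsilon\mu\sin(\kappa_i-\alpha_i)+\varepsilon\dot\beta_i,\qquad \lambda\in(0,1),\quad \varepsilon\triangleq1-\lambda .\tag{2}
$$
The rate $\dot\beta_i$ is a function of the positions and headings. In the notation of [3] it equals $(\sin\kappa_i+\sin\theta_{i+1})/\rho_i$. The CB angles $\alpha_1,\dots,\alpha_n$ are arbitrary.

The closed loop is invariant under rotations about the beacon. The quotient is the *shape space*, of dimension $3n-1$. By the eigenvalues of an equilibrium we mean those of its Jacobian on this space. The equilibrium is (locally) *exponentially stable* if and only if they all have negative real part. We call it *unstable* if one has positive real part. A polynomial is *Hurwitz* if all its roots have negative real part.

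## 3 Relative equilibria

At every shape equilibrium the agents travel in a common direction on one circle centered at the beacon ([3, Proposition 4.1], [6, Theorem 2]). Reflection reverses this direction and changes the signs of $\alpha_0,\dots,\alpha_n$. We therefore consider only counter-clockwise equilibria.

On a circle of radius $R$ we have $\kappa_{ib}=\pi/2$ and $\kappa_i\in(0,\pi)$, and the angular gap from agent $i$ to agent $i+1$ is $2\kappa_i$. Hence
$$
\sum_{i=1}^n\kappa_i=m\pi\tag{3}
$$
for an integer $m\ge1$, the winding number. Such a motion solves (2) exactly when $u_i=\dot\beta_i=1/R$, that is, when
$$
\lambda/R=\mu\big(\lambda\cos\alpha_0+\varepsilon\sin(\kappa_i-\alpha_i)\big)\quad\text{for all } i.
$$
Setting $\alpha^+\triangleq\pi/2+\alpha_1-\kappa_1$, we can rewrite this as
$$
\kappa_i-\alpha_i=\frac\pi2-\sigma_i\alpha^+\pmod{2\pi},\qquad \sigma_i\in\{-1,1\},\quad\sigma_1=1,\tag{4}
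$$
$$
R=\frac{\lambda}{\mu\Delta},\qquad \Delta\triangleq\lambda\cos\alpha_0+\varepsilon\cos\alpha^+>0 .\tag{5}
$$

**Throughout, $\lambda,\mu,\alpha_0,\alpha^+$ are fixed, with $\Delta>0$.** Each choice of $n$, of signs $\sigma_i$, and of half-gaps $\kappa_i\in(0,\pi)$ satisfying (3) gives an equilibrium, with CB angles determined by (4). Phrases such as "every equilibrium" refer to this family.

An equilibrium is *principal* if all $\sigma_i=1$; this is the leftmost branch of [3]. It is *ordered* if it is principal and $m=1$, and *regular* if moreover all $\kappa_i=\pi/n$. For $n=2$, the ordered equilibria are those of Types 1 and 2 in [3], with $\alpha^+$ equal to $(\alpha_1+\alpha_2)/2$ and $(\alpha_1+\alpha_2)/2+\pi$ respectively.

We will use the constants
$$
a=\lambda\mu R\sin\alpha_0=\frac{\lambda^2\sin\alpha_0}{\Delta},\qquad b=\varepsilon\mu R\sin\alpha^+=\frac{\lambda\varepsilon\sin\alpha^+}{\Delta},\qquad A=a+b .
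$$
They do not depend on $\mu$, and they satisfy
$$
\varepsilon A-b=\varepsilon a-\lambda b=\frac{\lambda^2\varepsilon}{\Delta}\,(\sin\alpha_0-\sin\alpha^+).\tag{6}
$$
Finally, put $b_i=\sigma_ib$, $c_i=\cot\kappa_i$ and $\tau_n=\cot(\pi/n)$.

## 4 Stability analysis for the $n$-agent system

### 4.1 Linearization

Measure length and time in units of $R$. This multiplies the eigenvalues by $R$ and does not affect stability. Work in the frame rotating with the formation, let $p_i=\delta\vartheta_i$ be the perturbation of the polar angle, and set $d_i=p_{i+1}-p_i$. Linearizing (1) gives
$$
\delta\rho_{ib}=-\dot p_i,\qquad \delta\kappa_{ib}=-\ddot p_i,\qquad \delta\phi_i=p_i+\ddot p_i .
$$
So $(p_i,\dot p_i,\ddot p_i)_{i=1}^n$ are unconstrained coordinates for the linearized system.

To first order, and up to a unimodular factor independent of the perturbation, $z_{i+1}-z_i$ equals
$$
2j\sin\kappa_i+e^{j\kappa_i}(\delta\rho_{i+1,b}+jp_{i+1})-e^{-j\kappa_i}(\delta\rho_{ib}+jp_i).
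$$
Taking the argument yields $\delta\beta_i=p_i+\tfrac12(d_i+c_i\dot d_i)$. The law (2) linearizes to
$$
\delta\dot\phi_i=a\,\delta\kappa_{ib}+b_i(\delta\beta_i-\delta\phi_i)+\varepsilon\,\delta\dot\beta_i .
$$
Substituting, and writing $s$ for $d/dt$, we obtain
$$
sQ_i(s)\,p_i=N_i(s)\,d_i,\qquad Q_i=s^2+(a+b_i)s+\lambda,\qquad N_i=\tfrac12(b_i+\varepsilon s)(1+c_is).\tag{7}
$$

**Proposition 4.1.** *At any equilibrium, the characteristic polynomial on the shape space is $P(s)/s$, where*
$$
P(s)=\prod_{i=1}^n\big(sQ_i(s)+N_i(s)\big)-\prod_{i=1}^nN_i(s).\tag{8}
$$

*Proof.* System (7) is given by a monic cubic matrix polynomial with diagonal entries $sQ_i+N_i$ and entries $-N_i$ in positions $(i,i+1)$. Its determinant is $P$, which is therefore the characteristic polynomial in dimension $3n$. The direction of a common rotation is an eigenvector with eigenvalue zero. Passing to the quotient removes one factor $s$. ∎

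### 4.2 Reduction to a single cubic

Consider a principal equilibrium with $b\ne0$, so that every $Q_i$ equals $Q=s^2+As+\lambda$. Since $P'(0)=n\lambda(b/2)^{n-1}\neq0$, zero is not an eigenvalue. Let $s$ be an eigenvalue and let $p\in\mathbb C^n\setminus\{0\}$ solve (7). Define
$$
D=\sum_i|d_i|^2,\qquad C=\sum_ic_i|d_i|^2,\qquad S=\sum_i\operatorname{Im}(\bar p_ip_{i+1}).
$$
Here $S$ is twice the signed area of the polygon with vertices $p_1,\dots,p_n$.

If $D=0$, then (7) gives $Q(s)=0$. Otherwise, multiply (7) by $\bar d_i$ and sum over $i$. Since $\sum_ip_i\bar d_i=-D/2-jS$, we find that $s$ is a root of
$$
\chi_{\tau,\gamma}(s)\triangleq(1+j\tau)\,sQ(s)+(b+\varepsilon s)(1+\gamma s),\tag{9}
$$
with $\tau=2S/D$ and $\gamma=C/D$. This is an instance of the standard numerical range argument for matrix polynomials [9]. We have proved the following.

**Proposition 4.2.** *At a principal equilibrium with $b\ne0$, each eigenvalue is a root of $Q$ or of $\chi_{2S/D,\,C/D}$ for some nonconstant $p\in\mathbb C^n$.*

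### 4.3 An inequality for polygons

For $n=3$ the next statement is the Neuberg–Pedoe inequality [10], and for equal angles it is the classical discrete isoperimetric inequality (see [11]). A related Wirtinger inequality with unequal angles is due to Izmestiev [12]. We claim no novelty for it, and include a proof for completeness. Note that one of the weights $c_i$ may be negative.

**Proposition 4.3.** *If $n\geq 2$, $\kappa_i>0$ and $\sum_i\kappa_i=\pi$, then $2|S|\le C$ and $2|S|\le\tau_nD$ for every $p\in\mathbb C^n$.*

*Proof.* We show $C\ge2S$ by induction on $n$. For $n=2$ both sides vanish.

For $n\ge3$, delete the vertex $p_2$ and replace $\kappa_1,\kappa_2$ by their sum. Denote the new quantities by $C'$ and $S'$. Since $\kappa_1+\kappa_2<\pi$, we have $c_1+c_2>0$ and $\cot(\kappa_1+\kappa_2)=(c_1c_2-1)/(c_1+c_2)$. Also $S-S'=\operatorname{Im}(\bar d_1d_2)$. Therefore
$$
\begin{aligned}
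(C-2S)-(C'-2S')&=c_1|d_1|^2+c_2|d_2|^2-\frac{c_1c_2-1}{c_1+c_2}|d_1+d_2|^2-2\operatorname{Im}(\bar d_1d_2)\\
&=\frac{|(c_1+j)d_1-(c_2-j)d_2|^2}{c_1+c_2}\ \ge0 .
\end{aligned}
$$
This completes the induction. Replacing $p$ by $\bar p$ gives $C\ge-2S$. The second inequality is the case $\kappa_i=\pi/n$ of the first. ∎

At an ordered equilibrium, the parameters of the cubic (9) thus lie in the convex set
$$
\mathcal K_n=\{(\tau,\gamma):\ |\tau|\le\gamma,\ |\tau|\le\tau_n\},
$$
whatever the spacing.

### 4.4 Locating the roots

Assume now that $a,b>0$, and put $r=b/A\in(0,1)$. For $\tau=0$ and $\gamma\ge0$, the real cubic
$$
\chi_{0,\gamma}=s^3+(A+\varepsilon\gamma)s^2+(1+b\gamma)s+b\tag{10}
$$
is Hurwitz, because $(A+\varepsilon\gamma)(1+b\gamma)\ge A>b$. The leading coefficient of (9) never vanishes. So, as the parameters vary, the number of roots in the right half-plane can change only through a root on the imaginary axis.

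We have $\chi_{\tau,\gamma}(0)=b\neq0$, and conjugation replaces $\tau$ by $-\tau$. It therefore suffices to study roots $j\omega$ with $\omega>0$, allowing both signs of $\tau$. The real and imaginary parts of $\chi_{\tau,\gamma}(j\omega)=0$ are
$$
b-A\omega^2=\tau\omega(\lambda-\omega^2)+\varepsilon\gamma\omega^2,\tag{11}
$$
$$
1-\omega^2=\tau A\omega-b\gamma .\tag{12}
$$

To describe their solutions, define for $r<\omega<\sqrt r$
$$
H(\omega)=\frac{1-\omega^2}{\omega-r},\qquad J(\omega)=\frac{\omega(1-\omega)(\lambda+\omega)}{r-\omega^2}.
$$
The function $H$ decreases strictly from $\infty$ to a positive limit. The function $J$ increases strictly from a positive limit to $\infty$, since the derivative of $(1-\omega)/(r-\omega^2)$ has the sign of $2\omega-\omega^2-r>0$. Hence, for each $\tau>0$, there is a unique $\omega_\tau$ at which $H/\tau=\tau J$. It decreases with $\tau$ and ranges over all of $(r,\sqrt r)$. Call the common value $g(\tau)$. Then
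$$
g(\tau)=\sqrt{H(\omega_\tau)J(\omega_\tau)}=\min_{r<\omega<\sqrt r}\max\{H(\omega)/\tau,\ \tau J(\omega)\}.\tag{13}
$$
The function $g$ is smooth and tends to $\infty$ as $\tau\to0$ and as $\tau\to\infty$. Set $g_2=\infty$, set $g_n=\min_{0<\tau\le\tau_n}g(\tau)$ for $n\ge3$, and let
$$
g_*=\min_{\tau>0}g(\tau)=\min_{r<\omega<\sqrt r}\left(\frac{\omega(1-\omega)^2(1+\omega)(\lambda+\omega)}{(\omega-r)(r-\omega^2)}\right)^{1/2}.\tag{14}
$$
These thresholds depend only on $\lambda$, $r$ and (for $g_n$) $n$, and $g_n\ge g_*$. The following test often avoids the minimization.

**Proposition 4.4.** *If $a,b>0$ and $Ab\le(1+\sqrt r)^2(1+r)(\lambda+r)$, then $A<g_*$.*

*Proof.* Since $r^2+\omega^3\ge2r\omega^{3/2}$,
$$
(\omega-r)(r-\omega^2)=r\omega(1+\omega)-r^2-\omega^3\le r\omega(1-\sqrt\omega)^2 .
$$
At a minimizer $\omega>r$ of (14), this gives $rg_*^2\ge(1+\sqrt\omega)^2(1+\omega)(\lambda+\omega)>Ab=rA^2$. ∎

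We can now state the extension of [3, Proposition 5.1] to $n$ agents.

**Theorem 4.5.** *Let $n\ge2$, and suppose that*

- *(i) $\sin\alpha_0>0$ and $\sin\alpha^+>0$;*
- *(ii) $\lambda\cot(\pi/n)\,(\sin\alpha^+-\sin\alpha_0)\le2\sqrt{1-\lambda}\,\sin\alpha^+$;*
- *(iii) $A<g_n$.*

*Then every ordered equilibrium of $n$ agents, with arbitrary spacing, is locally exponentially stable.*

*Proof.* By (i), $a,b>0$, so $Q$ is Hurwitz. By Propositions 4.2 and 4.3, it remains to show that $\chi_{\tau,\gamma}$ is Hurwitz on $\mathcal K_n$. This set is connected and symmetric in $\tau$, and $\chi_{0,0}$ is Hurwitz by (10). So it is enough to exclude solutions of (11)–(12) with $\omega>0$ and $(\tau,\gamma)\in\mathcal K_n$.

Suppose first that $\omega<1$. Equation (12) forces $\tau>0$. Using $\gamma\ge\tau$ in (12) and (11), we get
$$
\tau A(\omega-r)\ge1-\omega^2>0,\qquad A(r-\omega^2)\ge\tau\omega(1-\omega)(\lambda+\omega)>0 .
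$$
Thus $r<\omega<\sqrt r$, and (13) gives $A\ge\max\{H/\tau,\tau J\}\ge g(\tau)\ge g_n$. This contradicts (iii).

Suppose next that $\omega\ge1$. The left side of (11) is negative, while the right side is nonnegative if $\tau\le0$. So again $\tau>0$. Eliminating $\gamma$ from (11)–(12) gives
$$
\tau\omega\big[(\lambda b-\varepsilon a)(\omega^2-1)-\varepsilon a\big]=(\omega^2-1)(\varepsilon\omega^2+b^2)+ab\,\omega^2 .\tag{15}
$$
By (6), condition (ii) says $\tau_n(\lambda b-\varepsilon a)\le2\sqrt\varepsilon\,b$. The same bound then holds with $\tau\in(0,\tau_n]$ in place of $\tau_n$. The left side of (15) is therefore at most
$$
2\sqrt\varepsilon\,b\,\omega(\omega^2-1)\le(\varepsilon\omega^2+b^2)(\omega^2-1).
$$
This is strictly less than the right side, a contradiction. ∎

**Remark 4.6.** For $n=2$, conditions (ii) and (iii) follow from (i), and we recover the condition of [3]. If $\sin\alpha_0\ge\sin\alpha^+>0$, then (ii) holds for every $n$. If $\lambda=1/2$, then (i) implies (ii) for all $n\le9$, since $\tau_9<2\sqrt2$.

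## 5 Closely spaced agents

We now allow any winding number, and afterwards any branch. Wherever no $N_i$ vanishes, (8) shows that $P(s)=0$ is equivalent to $G(s)=1$, where
$$
G(s)=\prod_{i=1}^n\left(1+\frac{w_{\sigma_i}(s)}{c_i+1/s}\right),\qquad w_\pm(s)=\frac{2\big(s^2+(a\pm b)s+\lambda\big)}{\varepsilon s\pm b}.\tag{16}
$$

### 5.1 A critical gap

Suppose $\sin\alpha_0\ge\sin\alpha^+>0$, so that $\varepsilon A\ge b>0$. Eliminating $\tau$ from (11)–(12) gives $\gamma=F(\omega^2)$, where
$$
F(x)=\frac{Ab-A^2x-(1-x)(\lambda-x)}{\lambda b+(\varepsilon A-b)x}.
$$
This function is continuous on $[0,\infty)$ and tends to $-\infty$. Hence $c_*\triangleq\max_{x\ge0}F(x)$ is finite.

**Proposition 5.1.** *Suppose $\sin\alpha_0\ge\sin\alpha^+>0$.*

*(a) Every principal equilibrium with $\cot\kappa_i>c_*$ for all $i$ is locally exponentially stable, for any $n$ and $m$.*

*(b) Let $\kappa\in(0,\pi)$ satisfy $\cot\kappa<c_*$, and let $m_n$ be integers with $m_n\pi/n\to\kappa$. Then the principal equilibrium with all $\kappa_i=m_n\pi/n$ is unstable for all large $n$.*

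*Proof.* (a) The ratio $C/D$ is a weighted mean of the $c_i$, so it exceeds $c_*$. For $(\tau,\gamma)$ in the half-plane $\gamma>c_*$, the cubic (9) has no imaginary root. By (10) it is Hurwitz at some points of this half-plane, and hence at all of them. Since $Q$ is also Hurwitz, Proposition 4.2 gives the claim.

(b) Put $c=\cot\kappa$ and $T(s)=1+w_+(s)/(c+1/s)$. With $x=\omega^2$, direct expansion gives
$$
|T(j\omega)|^2-1=\frac{4x\,\big(\lambda b+(\varepsilon A-b)x\big)\big(c-F(x)\big)}{(b^2+\varepsilon^2x)(1+c^2x)} .
$$
This is negative for some $\omega>0$, so $|T|<1$ somewhere in the open right half-plane. Since $T(s)\to\infty$ as $s\to\infty$, there is a point $s_1$ with $\operatorname{Re}s_1>0$ and $|T(s_1)|=1$.

Choose $n$-th roots of unity $\zeta_n\to T(s_1)$, and define $T_n$ like $T$, with $\cot(m_n\pi/n)$ in place of $c$. By Hurwitz's theorem, $T_n-\zeta_n$ has a zero tending to $s_1$. At that zero $G=T_n^{\,n}=1$. ∎

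The modulus test in (b) is the familiar link between string stability and the stability of long rings of vehicles; see, for example, [13].

### 5.2 Classification of all branches

**Theorem 5.2.** *Suppose $\sin\alpha^+\neq0$. There is $\kappa_*>0$, depending only on $\lambda,\alpha_0,\alpha^+$, with the following property. An equilibrium with $\max_i\kappa_i<\kappa_*$, for any $n$, $m$ and signs $\sigma_i$, is locally exponentially stable if*
$$
\text{it is principal and }\ \sin\alpha_0\ge\sin\alpha^+>0,\tag{17}
$$
*and it is unstable otherwise.*

*Proof.* Stability under (17) follows from Proposition 5.1(a).

If the instability claim fails, there is a sequence of equilibria violating (17), none of them unstable, with $\max_i\kappa_i\to0$. We suppress the sequence index, pass to subsequences freely, and assume that all $c_i>0$. Put $s_0=|b|/\varepsilon$ and $\Omega=\{\operatorname{Re}s>0\}\setminus\{s_0\}$. No $N_i$ vanishes on $\Omega$, so $G\ne1$ on $\Omega$.

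On any compact subset of $\Omega$, the factors in (16) tend uniformly to 1, and their principal logarithms are $\kappa_iw_{\sigma_i}(s)+O(\kappa_i^2)$. Let $L$ be the sum of these logarithms, so that $G=e^L$. We may assume that $\sum_{\sigma_i=1}\kappa_i/(m\pi)$ converges to some $\theta\in[0,1]$. Then (3) gives
$$
\frac{L}{m\pi}\longrightarrow w_\infty\triangleq\theta w_++(1-\theta)w_-\qquad\text{locally uniformly on }\Omega .\tag{18}
$$
The limit is nonconstant, since it equals $2s/\varepsilon+O(1)$ at infinity. We may also assume that one of the following cases holds along the whole sequence.

*Case 1: all $b_i>0$.* Since $\sigma_1=1$, we have $b>0$, the equilibria are principal, and $w_\infty=w_+$. The failure of (17) means $b>\varepsilon A$, by (6). For an integer $k$, the equation $w_+(s)=2jk$ reads
$$
s^2+(A-jk\varepsilon)s+\lambda-jkb=0 .
$$
As $k\to\infty$, one root tends to $-b/\varepsilon$, so the other is $jk\varepsilon+(b-\varepsilon A)/\varepsilon+o(1)$. Fix $k$ so large that this root lies in $\Omega$. By (18) and Hurwitz's theorem, the equation $L=2\pi jkm$ eventually has a solution in $\Omega$. There $G=1$, a contradiction.

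*Case 2: some $b_i<0$.* All such agents share the same polynomial $Q_i$ and the same function $w=w_{\sigma_i}$. If $Q_i(s_0)=0$, both products in (8) vanish at $s_0>0$, and the equilibrium is unstable. So $w$ has a pole at $s_0$.

The factors of (16) with $b_i>0$ are eventually holomorphic and nonzero near $s_0$, so $G$ also has a pole there. For an agent with $b_i<0$, Hurwitz's theorem shows that $1/w+1/(c_i+1/s)$ has a zero $s'\neq s_0$ with $s'\to s_0$. At this point $G(s')=0$. Consequently $h=1/(G-1)$ is holomorphic in the whole open right half-plane, and
$$
h(s_0)=0,\qquad h(s')=-1,\qquad s'\to s_0 .\tag{19}
$$

Fix an annulus centered at $s_0$ whose closure lies in $\Omega$. There the functions $G$ are holomorphic and eventually omit 0 and 1. By Montel's theorem, a subsequence converges locally uniformly to $\infty$ or to a holomorphic function. The limit is not identically 1. Otherwise $L'=G'/G\to0$, which contradicts (18) because $m\ge1$ and $w_\infty'\not\equiv0$. By Hurwitz's theorem, the limit therefore omits 1.

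It follows that the functions $h$ are uniformly bounded on a circle about $s_0$, and hence on the disc it encloses. Cauchy's estimate then bounds $h'$ uniformly near $s_0$, which contradicts (19). ∎

**Remark 5.3.** In the excluded case $\sin\alpha^+=0$, the polynomial (8) is divisible by $s^n$. Zero is then an eigenvalue, so no equilibrium is exponentially stable.

## 6 Stability for all sizes at once

We next show that the damping condition of Theorem 4.5 is nearly forced by the regular equilibria alone. At a regular equilibrium, take $p_i=\zeta^i$ with $\zeta=e^{2\pi j/n}$ in (7). Since $2/(1-\zeta)=1+j\tau_n$, every root of $\chi_{\tau_n,\tau_n}$ is an eigenvalue when $b\ne0$.

**Proposition 6.1.** *If $a,b>0$, $n\ge3$ and $A\ge g(\tau_n)$, then the regular equilibrium of $n$ agents is not exponentially stable.*

*Proof.* Fix $\lambda$, $r$ and $t=\tau_n$, and let $A>0$ vary with $b=rA$. Imaginary roots of $\chi_{t,t}$ correspond to solutions of (11)–(12) with $\omega>0$, $\gamma=t$ and $\tau=\pm t$. As in the proof of Theorem 4.5, these equations force $\tau>0$.

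Equation (12) now reads $1-\omega^2=tA(\omega-r)$, so $r<\omega<1$. Then (11) gives $\omega<\sqrt r$, and the two equations become $A=H(\omega)/t=tJ(\omega)$. Thus $\chi_{t,t}$ has an imaginary root exactly when $A=g(t)$. In particular, its number of right half-plane roots is constant for $A>g(t)$.

As $A\to\infty$, $\chi_{t,t}/A$ tends locally uniformly to $(1+jt)s^2+r(1+ts)$. This quadratic has a root with
$$
1/s=-t/2+\sqrt{t^2/4-(1+jt)/r},
$$
where the square root has real part $\eta>0$. Squaring shows that
$$
\eta^2-\frac{t^2}{4r^2\eta^2}=\frac{t^2}4-\frac1r .
$$
The left side increases with $\eta$, and at $\eta=t/2$ it equals $t^2/4-1/r^2<t^2/4-1/r$. Hence $\eta>t/2$ and $\operatorname{Re}s>0$. So $\chi_{t,t}$ has a right half-plane root for large $A$, and therefore for all $A>g(t)$. ∎

It remains to compare the values $g(\tau_n)$ with the minimum $g_*$.

**Proposition 6.2.** *For all $\lambda,r\in(0,1)$, the function $g$ is strictly decreasing on $(0,1]$, and $g(\tau_n)<1.013\,g_*$ for some $n\ge4$.*

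*Proof.* Let $\tau\le1$ and $\omega=\omega_\tau$. Put $x=\omega-r$ and $y=r-\omega^2$, so that $x+y=\omega(1-\omega)$. The inequality $H\le J$ gives $y\le\omega x$, and hence $y\le\omega^2(1-\omega)/(1+\omega)$. Therefore
$$
\frac{2\omega}y-\frac1x\ge\frac\omega y\ge\frac{2}{1-\omega},
$$
and
$$
\frac{d}{d\omega}\log(HJ)=\frac1\omega+\frac1{1+\omega}+\frac1{\lambda+\omega}-\frac2{1-\omega}-\frac1x+\frac{2\omega}y>0 .
$$
Since $\omega_\tau$ decreases with $\tau$, the first claim follows. In particular, $g_*=g(t_*)$ for some $t_*\ge1$.

Next we show that $V=1/J$ is a convex function of $U=1/H$. We have
$$
V=\frac1{\lambda+\omega}\cdot\Big(1-U-\frac U\omega\Big).\tag{20}
$$
The function $U=(\omega-r)/(1-\omega^2)$ is increasing and convex in $\omega$. So $\omega$ is increasing and concave in $U$, and the first factor of (20) is positive, decreasing and convex in $U$.

For the second factor, put $\xi=1/\omega$. Then $H$ increases with $\xi$, and
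$$
H=-\frac1r-\frac1\xi+\frac{1-r^2}{r(1-r\xi)},\qquad \frac{d^2H}{d\xi^2}=2\omega^3\left(\frac{r(1-r^2)}{(\omega-r)^3}-1\right)>0,
$$
because $(\omega-r)^3<r^{3/2}(1-\sqrt r)^3<r(1-r^2)$. The inverse function $\xi=\Xi(H)$ is thus concave. So is $U/\omega=U\,\Xi(1/U)$, whose second derivative in $U$ is $U^{-3}\Xi''(1/U)$. Moreover, $U/\omega=(1-r/\omega)/(1-\omega^2)$ is increasing. Hence the second factor of (20) is also positive, decreasing and convex, and the product $V$ is convex.

Along this curve, $U=1/(\tau g)$ and $V=\tau/g$. The product $UV=g^{-2}$ is largest at the point $(U_*,V_*)$ corresponding to $t_*$, so the tangent there has slope $-V_*/U_*$. Convexity gives $U/U_*+V/V_*\ge2$, that is,
$$
g(\tau)\le\frac{g_*}2\left(\frac\tau{t_*}+\frac{t_*}\tau\right)\qquad\text{for all }\tau>0 .\tag{21}
$$

Finally, the derivative of $\log\cot(\pi/\nu)$ is $\frac1\nu\cdot\frac{2\pi/\nu}{\sin(2\pi/\nu)}$, which decreases for $\nu>2$. Hence $\tau_{n+1}/\tau_n\le\tau_5/\tau_4<1.377$ for $n\ge4$. As $t_*\ge1=\tau_4$, some $\tau_n$ with $n\ge4$ lies within a factor $\sqrt{1.377}<1.174$ of $t_*$. Since $(1.174+1/1.174)/2<1.013$, inequality (21) completes the proof. ∎

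These results combine as follows.

**Theorem 6.3.** *Fix $\lambda,\mu,\alpha_0,\alpha^+$ with $\Delta>0$.*

*(a) If $\sin\alpha_0\ge\sin\alpha^+>0$ and $A<g_*$, then every ordered equilibrium, for every $n\ge2$ and every spacing, is locally exponentially stable.*

*(b) If the regular equilibrium is locally exponentially stable for every $n\ge2$, then $\sin\alpha_0\ge\sin\alpha^+>0$ and $A<1.013\,g_*$.*

*(c) Suppose $|\alpha_0|,|\alpha^+|\le\arctan2$. Then all ordered equilibria of all sizes are locally exponentially stable if and only if $0<\alpha^+\le\alpha_0$.*

*Proof.* Part (a) follows from Theorem 4.5, since $g_n\ge g_*$.

For (b), Remark 5.3 gives $\sin\alpha^+\ne0$. Theorem 5.2, applied with $\kappa_i=\pi/n$ and $n$ large, gives the angle condition. Propositions 6.1 and 6.2 then give $A<g(\tau_n)<1.013\,g_*$ for a suitable $n$.

In (c), necessity follows from (b). Conversely, if $0<\alpha^+\le\alpha_0\le\arctan2$, then
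$$
A=\lambda\,\frac{\lambda\sin\alpha_0+\varepsilon\sin\alpha^+}{\lambda\cos\alpha_0+\varepsilon\cos\alpha^+}\le2\lambda,
$$
and $b\le\varepsilon A$ by (6). Hence $Ab\le4\varepsilon\lambda^2\le\lambda$. Proposition 4.4 gives $A<g_*$, so (a) applies. ∎

**Remark 6.4.** For $n=3,4$ we have $\tau_n\le1$, so $g_n=g(\tau_n)$ by Proposition 6.2. Under conditions (i) and (ii) of Theorem 4.5, condition (iii) is then exact, by Proposition 6.1. In that case all ordered equilibria of $n$ agents are exponentially stable if and only if the regular one is.

## 7 Examples

### 7.1 A prescribed formation

Let a radius $R$ and positive gaps $2\kappa_1,\dots,2\kappa_n$ summing to $2\pi$ be given. Choose any $\lambda\in(0,1)$ and $0<\alpha^+\le\alpha_0\le\arctan2$, and set
$$
\mu=\frac{\lambda}{R\Delta},\qquad \alpha_i=\kappa_i+\alpha^+-\frac\pi2 .
$$
By Theorem 6.3(c), the prescribed formation is locally exponentially stable. Besides the shared constants, each agent needs to know only its own desired gap. The values $\alpha_0=\pi/3$ and $\alpha^+=\pi/6$ from the two-robot experiment of [3] are admissible, so they work for every $n$.

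### 7.2 Two published parameter sets

The table lists rounded values at the ordered equilibrium for the five-robot experiment of [3] (after reflection) and for the ten-agent simulation with unequal CB angles in [6, Figure 2]. Both use $\lambda=1/2$.

| $n$ | $\alpha_0$ | $\alpha^+$ | left side of (ii) | right side of (ii) | $r$ | $Ab$ |
|---|---|---|---|---|---|---|
| 5 | $\pi/6$ | $11\pi/20$ | 0.34 | 1.40 | 0.66 | 0.73 |
| 10 | $\pi/4$ | $19\pi/35$ | 0.44 | 1.40 | 0.58 | 1.28 |

For $\lambda=1/2$ and $r>1/2$, the bound in Proposition 4.4 exceeds 4. Both equilibria are therefore locally exponentially stable by Theorem 4.5. However, both have $\sin\alpha_0<\sin\alpha^+$. By Theorem 5.2, the same values of $\lambda,\alpha_0,\alpha^+$ make every sufficiently large regular formation unstable.

## 8 Conclusion and Future Work

The two-agent stability condition for beacon-referenced cyclic pursuit extends to ordered formations of any size and spacing, once two explicit inequalities are added. Stability for all sizes requires $\sin\alpha_0\ge\sin\alpha^+>0$, and this suffices below the damping threshold $g_*$.

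Several questions remain open. Theorem 6.3 does not decide the range $g_*\le A<1.013\,g_*$, and the conditions of Theorem 4.5 are not claimed to be necessary for an individual formation. Non-principal equilibria have been classified only when the gaps are small. Estimates of the regions of attraction would require a nonlinear analysis.
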